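\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SWAP}{\mathrm{SWAP}}

\begin{document}

\title{No-Free-Lunch Theorems for Tensor-Network Learning Models without Polyominoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu, Ye, Deng and Yu stated lower bounds on the average risk of learning a unitary from matrix product states and from projected entangled-pair states. Their two-dimensional argument passes to an Ising model and counts polyominoes. We give a short proof that uses no lattice model. Deleting one training sample changes the learned subspace by one dimension, and the Efron--Stein inequality then determines the risk, averaged over independent samples, up to an error exponentially small in the number of sites. This proves their two-dimensional inequality at every parameter value where it is true, which includes all cases with bond dimension two. It also shows that the inequality needs correcting for every larger bond dimension. For the particular training subspace used in their calculation, elementary transfer-matrix estimates give their one-dimensional bound, their two-dimensional bound for qubits with bond dimension two, and a corrected bound for all bond and physical dimensions.
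\end{abstract}

\maketitle

Tensor networks (TNs) give compact descriptions of vectors in very large spaces. Both matrix product states (MPSs) and projected entangled-pair states (PEPSs) have therefore been adopted for supervised learning \cite{Stoudenmire,Cheng}. A basic question is how much data such a model needs when nothing is known about its target.

No-free-lunch (NFL) theorems answer this question by averaging over targets \cite{Wolpert}. Poland, Beer and Osborne \cite{Poland} treated an unknown unitary tested on Haar-random states, and Sharma \emph{et al.}\ \cite{Sharma} allowed the data to be entangled with a reference system. For locally scrambled test states, the risks of different ensembles agree up to constant factors \cite{Caro,Favre}, and $\Omega(2^n)$ samples are needed on $n$ qubits \cite{Zhao}. Wu, Ye, Deng and Yu \cite{Wu} stated finer, explicit bounds for random MPSs and PEPSs. Their PEPS argument uses the generating function of directed polyominoes \cite{Bousquet}, a comparison of toric with planar polyominoes and a norm estimate from Ref.~\cite{Liu}, and a further count of clusters attached to the trained region.

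Here we show that this machinery can be dropped. The average risk is determined by the variance of one number, the weight of the test state outside the span of the training states. We bound that variance using only independence and invariance under single-site unitaries. The entire proof consists of Lemma~\ref{lem:risk} and the proof of Theorem~\ref{thm:2D}.

Two features of Ref.~\cite{Wu} affect what can be proved. First, its PEPS inequality is false for some parameters, and we determine exactly which. Second, its theorems average over training sets, while its calculation uses one particular training subspace. We treat that subspace too, by a separate argument given in the Supplemental Materials. No result of Refs.~\cite{Wu,Liu} is assumed.

\medskip
{\it The learning task.}--- Place $n$ qudits of dimension $d\ge2$ on a ring ($m=1$) or on an $L\times L$ torus ($m=2$), with bond dimension $D\ge2$. Each site has one incoming and one outgoing bond in each of the $m$ lattice directions. It carries an independent Haar unitary of dimension $D^md$, which maps the incoming bonds and a qudit in state $|0\rangle$ to the outgoing bonds and the physical qudit. Contracting the bonds gives the unitary-embedded MPS or PEPS $|x\rangle$. Its squared norm is a nonzero real-analytic function of the unitaries, so $\rho=|x\rangle\langle x|/\langle x|x\rangle$ is defined almost surely. The law of $|x\rangle$ is \emph{locally invariant}: a product of single-qudit unitaries leaves it unchanged, since each factor is absorbed by a Haar unitary.

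The target $M$ is a Haar unitary of dimension $N=d^n$. The learner sees only $\mathcal S=\{(|\psi_j\rangle,M|\psi_j\rangle)\}_{j=1}^t$, whose inputs are linearly independent and chosen independently of $M$. As in Ref.~\cite{Wu}, it returns a unitary $P_{\mathcal S}$ that agrees with $M$ on these inputs up to an overall phase. Its risk is the mean squared trace distance
\begin{equation}\label{eq:risk}
R_M(P_{\mathcal S})=\E_x\Big(\tfrac12\tr\big|M\rho M^\dagger-P_{\mathcal S}\rho P_{\mathcal S}^\dagger\big|\Big)^2
=1-\E_x\big|\tr(\rho M^\dagger P_{\mathcal S})\big|^2 .
\end{equation}
We take $t=d^n-d^{n-k}$ with $1\le k\le n-1$. Let $\Pi$ project onto the orthogonal complement of the training inputs, and put
\[
r=\tr\Pi=d^{n-k}\ge2,\qquad \mu=r/N=d^{-k}\le\tfrac12,\qquad u=\tr(\rho\Pi)\in[0,1].
\]

We consider two kinds of training set.
\begin{itemize}
\item In a \emph{sampled} set, the inputs are independent copies of $|x\rangle$. They are almost surely linearly independent. Indeed, for nonzero $\phi,\psi$, the analytic function $\langle\phi|V_1\otimes\dots\otimes V_n|\psi\rangle$ on $U(d)^n$ has positive mean square, so it vanishes only on a null set. Thus each input avoids any given hyperplane.
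\item In a \emph{block} set, $\Pi$ is a rank-one projector on each site of a fixed $k$-site region $\Lambda$ and the identity elsewhere. On the ring, $\Lambda$ is an interval. On the torus, it lies in a square of side $l=\lceil\sqrt k\rceil$ and meets each row in an interval. This is the case calculated in Ref.~\cite{Wu}.
\end{itemize}

The first step uses the decomposition of Refs.~\cite{Poland,Sharma}. We average over the target before the test state.

\begin{lemma}\label{lem:risk}
Put $R_*=2\mu-(1+1/r)\mu^2$. For any distribution of the training inputs, $\E u=\mu$ and
\begin{equation}\label{eq:identity}
\E_{M,\mathcal S}[R_M(P_{\mathcal S})]=2\mu-(1+1/r)\,\E u^2=R_*-(1+1/r)\Var u .
\end{equation}
\end{lemma}

\begin{proof}
Fix the inputs. Then $M^\dagger P_{\mathcal S}=e^{i\theta}I\oplus Y$, with $Y$ unitary on the range of $\Pi$. Replacing $M$ by $M(I\oplus V)^\dagger$ preserves its law and the training data, and turns $Y$ into $VY$. We may therefore take $Y$ to be Haar distributed and independent of $\theta$. The cross term then averages to zero, and
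\[
\E_Y\big|\tr[\rho(e^{i\theta}I\oplus Y)]\big|^2=(1-u)^2+u^2/r .
\]
Local invariance gives $\E\rho=I/N$, so $\E u=\mu$.
\end{proof}

If each sample is learned with its own phase, the term $(1-u)^2$ can only decrease. All our lower bounds hold for such learners as well.

\medskip
{\it The 1D case.}--- We begin with Theorem~1 of Ref.~\cite{Wu}, in the setting of its proof. We keep the normalization in Eq.~\eqref{eq:risk}, which is approximated by one there.

\begin{theorem}\label{thm:1D}
Let $A=\frac{D+1}{Dd+1}$ and $B=\frac{D-1}{Dd-1}$. For MPS test states and a block training set,
\begin{equation}\label{eq:1D}
\E_{M,\mathcal S}[R_M(P_{\mathcal S})]\ge1-\Big(1-\frac2{d^k}\Big)\big(1+(dAB)^n\big)-\Big(\frac1{d^n}+\frac1{d^k}\Big)(A^k+B^k)\big(1+(dAB)^{n-k}\big).
\end{equation}
\end{theorem}

The proof, given in Sec.~\ref{sec:1D}, evaluates one trace of $2\times2$ matrices and inserts it into Lemma~\ref{lem:risk}. The next section does not depend on it.

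\medskip
{\it The 2D case.}--- Now let $n=L^2$. Theorem~2 of Ref.~\cite{Wu} asserts that, for a constant $c$,
\begin{equation}\label{eq:2D}
\E_{M,\mathcal S}[R_M(P_{\mathcal S})]\ge1-\big(1+c\,(0.7)^L\big)\Big[1-\frac2{d^k}+\Big(1+\frac1{d^{n-k}}\Big)K\Big].
\end{equation}
Here $K=\lambda^k\big(1+G(1/d,1/D^2)\big)^{2l}$, where $l=\lceil\sqrt k\rceil$ and
\[
\lambda=\frac{2D^4d-2}{D^4d^3-d}\Big(\frac{1+D}{2D}\Big)^2,\qquad
G(q,p)=\frac p2\left(\sqrt{\frac{(1+q)(1+q-qp)}{1-q(2+p)+q^2(1-p)}}-1\right).
\]
We prove a two-sided estimate that decides this inequality for all parameters.

\begin{theorem}\label{thm:2D}
For PEPS test states and a sampled training set,
\begin{equation}\label{eq:sharp}
R_*-\frac32\Big(\frac{17}{18}\Big)^{n/3}\le\E_{M,\mathcal S}[R_M(P_{\mathcal S})]\le R_* .
\end{equation}
If $K\ge d^{-2k}$, then Eq.~\eqref{eq:2D} holds with $c=32$. If $K<d^{-2k}$, then for every $c$ it fails for all large $L$, however the training inputs are distributed.
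\end{theorem}

\begin{proof}
Let $O$ range over the $N^2$ generalized Pauli operators, that is, tensor products of the single-qudit shift-and-clock unitaries. They satisfy $\tr(O^\dagger O')=N\delta_{OO'}$. Expanding $\Pi=\sum_O\pi_OO$ gives
\[
u-\mu=\sum_{O\ne I}\pi_O\tr(\rho O),\qquad \pi_O=\tr(O^\dagger\Pi)/N .
\]
Put $a_O=\E|\tr(\rho O)|^2$ and $b_O=\E|\pi_O|^2$.

\emph{The test state.} The $(d^2-1)^{|J|}$ operators with support $J$ span an irreducible representation of $U(d)^n$ under conjugation, and different supports give inequivalent representations. By local invariance and Schur's lemma, the random variables $\tr(\rho O)$ are orthogonal, and $a_O$ depends only on the support $J$. Parseval's identity for the reduced state $\rho_J$ gives $(d^2-1)^{|J|}a_O\le d^{|J|}\,\E\tr\rho_J^2\le d^{|J|}$. Since $\rho$ is independent of $\Pi$, we obtain
\begin{equation}\label{eq:a}
\Var u=\sum_{O\ne I}a_Ob_O,\qquad
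\sum_Oa_O^3\le\Big(1+\frac{d^3}{(d^2-1)^2}\Big)^n\le\Big(\frac{17}9\Big)^n .
\end{equation}

\emph{The training set.} Let $F$ be a bounded function of independent random variables, and let $F_j$ be any bounded function of all but the $j$th. The Efron--Stein inequality \cite{EfronStein} states that $\E|F-\E F|^2\le\sum_j\E|F-F_j|^2$. For complex functions it is applied to the real and imaginary parts.

Take $F=\tr(O^\dagger\Pi)$ with $O\ne I$, and let $F_j$ be the same trace with the $j$th sample deleted. The deletion adds a rank-one projector to $\Pi$, so $|F-F_j|\le1$. Local invariance gives $\E\Pi=\mu I$, so $\E F=0$. Together with Parseval's identity for $\Pi$, this yields
\begin{equation}\label{eq:b}
b_O\le\frac t{N^2}\le2^{-n}\quad(O\ne I),\qquad \sum_Ob_O=\mu\le1 .
\end{equation}

\emph{Conclusion.} By H\"older's inequality and Eqs.~\eqref{eq:a} and \eqref{eq:b},
\[
\Var u\le\Big(\sum_{O\ne I}b_O\Big)^{2/3}\Big(\sum_{O\ne I}b_Oa_O^3\Big)^{1/3}\le\Big(\frac{17}{18}\Big)^{n/3}.
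\]
Lemma~\ref{lem:risk} now gives Eq.~\eqref{eq:sharp}.

If $K\ge\mu^2$, the square bracket in Eq.~\eqref{eq:2D} is at least $(1-\mu)^2\ge1/4$. Since $1+1/r\le3/2$, Lemma~\ref{lem:risk} shows that Eq.~\eqref{eq:2D} follows from
\begin{equation}\label{eq:suffices}
\E u^2\le K+\frac c6\,(0.7)^L .
\end{equation}
This holds with $c=32$, because maximizing a quadratic in $L$ gives $(17/18)^{L^2/3}(0.7)^{-L}<e^{1.67}<32/6$.

If $K<\mu^2$, fix $d,D,k$ and let $L\to\infty$. The right side of Eq.~\eqref{eq:2D} tends to $2\mu-K>2\mu-\mu^2$. By Lemma~\ref{lem:risk}, the left side never exceeds $2\mu-\mu^2$.
\end{proof}

The two ingredients have known precedents. The orthogonality and decay of Pauli coefficients under local scrambling are used in Refs.~\cite{Huang,Angrisani}. Bounding a variance through rank-one changes is standard for sample covariance matrices \cite{Bai}. Vershynin \cite{Vershynin} studied a related quantity, the distance from a random product tensor to a fixed subspace.

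To see which alternative of Theorem~\ref{thm:2D} applies, note that $G(1/d,1/D^2)>0$ and
\[
d^2\lambda=\frac12\Big(1+\frac1D\Big)^2\,\frac{D^4d^2-d}{D^4d^2-1}.
\]
For $D=2$ this exceeds $\frac98\cdot\frac{31}{32}>1$, so Eq.~\eqref{eq:2D} holds for every $d$ and $k$. For $D\ge3$ it is below $8/9$. Then $d^{2k}K\to0$ as $k\to\infty$, and Eq.~\eqref{eq:2D} fails for every sufficiently large fixed $k$. The discrepancy arises in the sum over the trained zone in the Supplemental Materials of Ref.~\cite{Wu}. That sum gives equal weight to the four values of a pair of spins, whereas spin-flip symmetry only equates the two values of a single spin.

For block training sets we have the following statement.

\begin{theorem}\label{thm:block}
For PEPS test states and a block training set, Eq.~\eqref{eq:2D} holds for all $d,D\ge2$ with $c=54$ and with $K$ replaced by $\alpha^k$, where
\[
\alpha=\frac{D^2+1}{d(D^2d+1)} .
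\]
For $d=D=2$ it also holds with $c=54$ and the original $K$.
\end{theorem}

The proof, given in Sec.~\ref{sec:2D}, slices the torus along diagonals and bounds the row sums of the resulting transfer matrix. For qubits, $D=2$ is the only bond dimension at which Eq.~\eqref{eq:2D} can hold for all $k$, and there we obtain it for both kinds of training set. Some restriction on $d$ is necessary for block sets, as Sec.~\ref{sec:larged} shows. We do not classify all the remaining parameters at which the original $K$ is valid for a block set.

\medskip
{\it Numerical comparison.}--- Take $d=2$ and $k=1$, so that the data span half of the Hilbert space, and let $L\to\infty$. By Lemma~\ref{lem:risk} the average risk is at most $3/4$, and by Theorem~\ref{thm:2D} sampled sets attain this value. Evaluating the lower bounds gives:
\begin{center}
\begin{tabular}{lccc}
\hline
 & \quad$D=2$\quad & \quad$D=3$\quad & \quad$D=4$\quad\\
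\hline
Eq.~\eqref{eq:2D}, from Ref.~\cite{Wu} & 0.298 & 0.710 & 0.776\\
Theorem~\ref{thm:2D}, sampled sets & 0.750 & 0.750 & 0.750\\
Theorem~\ref{thm:block}, block sets & 0.722 & 0.737 & 0.742\\
\hline
\end{tabular}
\end{center}
The entry $0.776>3/4$ is an explicit counterexample to Eq.~\eqref{eq:2D}.

\medskip
{\it Discussion.}--- The proof of Eq.~\eqref{eq:sharp} does not use the geometry of the network. It applies unchanged to MPSs, to higher-dimensional lattices, and to any other locally invariant ensemble of pure states. With independent samples, the bond dimension therefore affects the average risk only through a term exponentially small in $n$. It can have a lasting effect when the training subspace is aligned with the lattice, as it is for a block set.

In summary, the average risk of learning a unitary from $t$ independent TN states is $1-(t/d^n)^2$, up to an exponentially small error. This gives the PEPS bound of Ref.~\cite{Wu} throughout its range of validity, without an Ising model, a norm estimate or an enumeration.

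\clearpage
\setcounter{equation}{0}
\setcounter{secnumdepth}{3}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}
{\large\bf Supplemental Materials: Block Training Sets}
\end{center}

These sections prove Theorems~\ref{thm:1D} and \ref{thm:block}. They are not needed for Theorem~\ref{thm:2D}. Throughout, $z=\langle x|x\rangle$ and $v=\langle x|\Pi|x\rangle=uz$.

\section{No-free-lunch bound for 1D models}\label{sec:1D}

\subsection{The second moments}

We derive the usual spin expansion \cite{Haferkamp,Liu} for both lattices at once. Call a site \emph{marked} if the observable has a rank-one projector there, and \emph{unmarked} if it has the identity. Thus $z$ has no marked sites and $v$ has marked set $\Lambda$. Let $\kappa\in\{1,d\}$ be the rank at a given site. The \emph{parents} of a site are the $m$ sites at which its outgoing bonds end.

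For a Haar unitary $U$ of dimension $Q=D^md$,
\[
\E\,U^{\dagger\otimes2}ZU^{\otimes2}
=\frac{Q\tr Z-\tr(Z\,\SWAP)}{Q(Q^2-1)}\,I+\frac{Q\tr(Z\,\SWAP)-\tr Z}{Q(Q^2-1)}\,\SWAP .
\]
Apply this formula at every site of the network for $z^2$ or $v^2$. Give the site spin $\sigma=0$ in the first term and $\sigma=1$ in the second. Both $I$ and $\SWAP$ factor over the incoming bonds and have expectation one in $|0\rangle^{\otimes2}$. Hence, if $p$ parents of a site have spin $1$, the operator $Z$ at that site consists of $p$ bond swaps, $m-p$ bond identities and two copies of the physical projector. So $\tr Z=\kappa^2D^{2m-p}$ and $\tr(Z\,\SWAP)=\kappa D^{m+p}$. The second moment is therefore $\sum_{\vec\sigma}\prod_sw(\sigma_s|p_s)$, with nonnegative weights
\begin{equation}\label{eq:w}
w(0|p)=\frac{Q\kappa^2D^{m-p}-\kappa D^p}{d(Q^2-1)},\qquad
w(1|p)=\frac{Q\kappa D^p-\kappa^2D^{m-p}}{d(Q^2-1)} .
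\end{equation}
Their sum is
\begin{equation}\label{eq:sum}
w(0|p)+w(1|p)=\frac{\kappa(\kappa D^{m-p}+D^p)}{d(Q+1)} .
\end{equation}
At an unmarked site, $w(0|0)=1$ and $w(1|0)=0$. The one-copy formula $\E\,U^\dagger ZU=(\tr Z)I/Q$ gives $\E z=1$ in the same way.

\subsection{Average risk of the MPS model}

\begin{proof}[Proof of Theorem~\ref{thm:1D}]
Put $\eta=dAB$ and $X=(A^k+B^k)(1+\eta^{n-k})$. By Lemma~\ref{lem:risk} and $1+1/r\le3/2$, it suffices to prove
\begin{equation}\label{eq:goal}
\E u^2\le\mu X+\tfrac23(1-2\mu)\eta^n .
\end{equation}
Regard $w(\sigma|p)$ as a matrix with row index $p$. At a marked site it has eigenvectors $(1,\pm1)$ and eigenvalues $A/d$ and $B/d$. At an unmarked site its $j$th power is
\[
\begin{pmatrix}1&0\\ \beta(1-\eta^j)&\eta^j\end{pmatrix},\qquad
\beta=\frac{D(d+1)}{D^2d+1}\le\frac23 .
\]
Taking traces gives $\E z^2=1+\eta^n$ and
\begin{equation}\label{eq:v1D}
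\E v^2=\frac\mu2\Big[X+\beta(A^k-B^k)(1-\eta^{n-k})\Big]\le\frac56\,\mu X .
\end{equation}

It remains to normalize. Local unitaries preserve $z$, so $\E[u\,|\,z]=\mu$ and $\E[u^2\,|\,z]\le\mu$.

Suppose that $d^k\ge11$. Apply $(a+b)^2\le\frac65a^2+6b^2$ to $u=v+u(1-z)$. This gives $\E u^2\le\mu X+6\mu\eta^n$, and $6\mu\le\frac23(1-2\mu)$.

Suppose that $d^k\le10$. Apply $(a+b)^2\le2a^2+2b^2$ to $u-\mu=(v-\mu z)+(u-\mu)(1-z)$. The first term has mean square $\E v^2-\mu^2(1+\eta^n)$, and the second has mean square at most $\mu(1-\mu)\eta^n$. With Eq.~\eqref{eq:v1D},
\[
\E u^2\le\mu X+\mu^2\Big[\tfrac23\big((dA)^k-(dB)^k\big)-1\Big]+2\mu(1-2\mu)\eta^n .
\]
We have $dA\le3d/(2d+1)$ and $dB\ge d/(2d-1)$. Hence $(dA)^k-(dB)^k<3/2$ for $k=1$ and for the three other cases $(d,k)=(2,2),(2,3),(3,2)$, so the square bracket is negative. Finally, either $\mu=1/2$ or $\mu\le1/3$, so $2\mu(1-2\mu)\le\frac23(1-2\mu)$. This proves Eq.~\eqref{eq:goal}.
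\end{proof}

\section{No-free-lunch bound for 2D models}\label{sec:2D}

\subsection{The norm}

Label the sites by $(i,j)\in\{1,\dots,L\}^2$, so that $\Lambda\subseteq\{1,\dots,l\}^2$ and the parents of $(i,j)$ are $(i-1,j)$ and $(i,j-1)$, modulo $L$. Put $(i,j)$ in layer $i+j-1$ modulo $L$. Both parents then lie in the preceding layer. This is the familiar view of an isometric network as a sequential process \cite{Haag,Malz}.

Describe the spins of a layer by the set $J\subseteq\mathbb Z_L$ of coordinates $i$ that have spin $1$. Let $T_{JJ'}$ be the weight of an unmarked layer $J'$ that follows $J$. Then $T_{\emptyset\emptyset}=1$, and $T_{\emptyset J'}=0$ for $J'\ne\emptyset$. Let $T_*$ be the restriction of $T$ to nonempty sets.

\begin{lemma}\label{lem:norm}
Let $L\ge3$. The row sums of $T$ are at most $1$, those of $T_*$ are at most $1/3$, and $\Var z\le9(4/9)^L$.
\end{lemma}

\begin{proof}
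At an unmarked site, the sum \eqref{eq:sum} equals $1$, $\frac{D(d+1)}{D^2d+1}$ and $\frac{D^2+d}{D^2d+1}$ for $p=0,1,2$. The last two values decrease in $d$ and $D$, and equal $2/3$ at $d=D=2$. So row $J$ of $T$ has sum at most $(2/3)^{|J\cup(J+1)|}$. For $|J|\ge2$ this is at most $8/27$.

Equation~\eqref{eq:w} also gives $w(1|1)\le1/(Dd)\le1/4$ and $w(1|2)\le1/d\le1/2$. If $|J|=1$, a nonempty $J'$ must contain one of the two children of that site. The corresponding row of $T_*$ thus has sum at most $2\cdot\frac14\cdot\frac23=\frac13$. Moreover, every entry in column $J$ is at most $2^{-|J|}$, for any $J$.

Now bound separately the first step, the $L-2$ middle steps and the last step of a closed path:
\[
\Var z=\tr T^L-1=\tr T_*^L\le\sum_J(2/3)^{|J|}\,3^{-(L-2)}\,2^{-|J|}=9\,(4/9)^L .\qedhere
\]
\end{proof}

This also improves the estimate $\Var z=O(0.7^L)$ that Ref.~\cite{Liu} obtains from polyominoes. The unnormalized risk $1-\E_x|\langle x|M^\dagger P_{\mathcal S}|x\rangle|^2$ calculated in Ref.~\cite{Wu} differs from Eq.~\eqref{eq:risk} by at most $\E|z^2-1|=O((2/3)^L)$. Our positive and negative conclusions about Eq.~\eqref{eq:2D} therefore hold for that risk too, after a change of $c$.

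\subsection{Average risk of the PEPS model}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Note that $d^{-2}\le\alpha\le5/18<1/3$. By the argument leading to Eq.~\eqref{eq:suffices}, the first assertion follows from
\begin{equation}\label{eq:block}
\E u^2\le\alpha^k+9\,(2/3)^L .
\end{equation}
We have $k\ge(l-1)^2+1\ge2l-2$. If $L=2$ or $2l>L$, then $k\ge L-1$ and $\E u^2\le\mu\le2^{1-L}$, which proves both assertions. So assume $L\ge3$ and $2l\le L$.

The marked sites lie in layers $1,\dots,h$, where $h=2l-1\le k+1$. Let $H$ be the product of the transfer matrices of these layers, so that $\E v^2=\sum_J(HT^{L-h})_{JJ}$, with $J$ describing layer $0$. The sum \eqref{eq:sum} is at most $\alpha$ at a marked site and at most $1$ elsewhere. Hence the row sums of $H$ are at most $\alpha^k$.

The term $J=\emptyset$ is therefore at most $\alpha^k$. If $J\ne\emptyset$, the last $L-h$ steps must all stay among nonempty sets, so the term is at most $\alpha^k3^{h-L}\le3^{1-L}$. There are fewer than $2^L$ such terms, and so
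\[
\E v^2\le\alpha^k+3\,(2/3)^L .
\]
Finally, $u^2-v^2\le2u(u-v)\le2|1-z|$. By Lemma~\ref{lem:norm}, the mean of the right side is at most $6(2/3)^L$. This proves Eq.~\eqref{eq:block}.

For $d=D=2$, it remains to bound the term $J=\emptyset$ by $K$. The triangle $\Delta=\{(i,j):i+j\le L\}$ contains $\Lambda$, and its children lie in $\Delta$ or in layer $0$. Since $w(1|0)=0$ at unmarked sites, induction over the layers shows that all spins outside $\Delta$ vanish in a configuration of nonzero weight. Bound the factors outside $\Delta$ by one. Then sum out the spins of $\Delta$ in order of decreasing $j$, and within each row in order of decreasing $i$, so that children are removed before their parents.

Group the marked sites of each row into adjacent pairs, leaving at most $l$ sites unpaired in total. In units of $1/126$, the marked weights $(w(0|p),w(1|p))$ are $(31,4)$, $(14,14)$ and $(4,31)$ for $p=0,1,2$, while $\alpha=35$ and $\lambda=279/8$. In a pair, summing the child's spin gives $35$ for one value of its partner's spin and $28$ for the other. The pair therefore contributes at most
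\[
\frac{\max\{31\cdot35+4\cdot28,\;14\,(35+28)\}}{126^2}=\frac{1197}{126^2}<\lambda^2 .
\]
An unpaired marked site contributes at most $\alpha=\frac{280}{279}\lambda$, and an unmarked site at most one. So the term is at most $\lambda^k(280/279)^l$. This is less than $K$, because $G(1/2,1/4)=(\sqrt{33}-1)/8>1/2$.
\end{proof}

\subsection{Large physical dimension}\label{sec:larged}

We finish by showing that the original $K$ is not valid for all block sets, even at $D=2$. Let $\Lambda$ be a full square with even side $l$, so that $k=l^2$, and let $L\ge2l$. Keep only the configurations that vanish outside $\Lambda$. Their total weight $\zeta$ is independent of $L$, and $\E v^2\ge\zeta$.

By Eq.~\eqref{eq:w}, as $d\to\infty$,
\[
d^{2k}\zeta\longrightarrow\sum_{\vec\sigma}\prod_{\{s,s'\}}\frac34\Big(1+\frac{(-1)^{\sigma_s+\sigma_{s'}}}3\Big),
\]
where the product runs over the $2k+2l$ bonds touching $\Lambda$. Expand the product. Every term is nonnegative after the spins are summed. Keeping only the unions of $k/4$ fixed disjoint plaquettes shows that the limit is at least
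\[
(9/8)^k\,(3/4)^{2l}\,(82/81)^{k/4}.
\]
For large $l$ this exceeds $(9/8)^k=\lim_{d\to\infty}d^{2k}K$. Fix such an $l$, and then fix $d$ so large that $\zeta>K$. Since $|u-v|\le|1-z|$, Lemma~\ref{lem:norm} gives $\liminf_{L\to\infty}\E u^2\ge\zeta>K$. By Lemma~\ref{lem:risk}, Eq.~\eqref{eq:2D} then fails for this block set for all large $L$.

\end{document}
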